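\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{theorem}[proposition]{Theorem}
\newtheorem{lemma}[proposition]{Lemma}
\newtheorem{definition}[proposition]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\dist}{dist}

\title{Identifying several point sources with one sensor\\ in a generic convex cavity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider a wave driven by at most $k$ point sources at unknown positions, which emit arbitrary unknown $L^2$ signals during $[0,T^0]$. The medium is known, smooth and compact, has dimension at least two, and its boundary is empty or strictly convex. Let $D$ be its travel time diameter. For a residual set of media, we prove that one sensor, placed at any interior point other than the sources, determines all the positions and signals. Any time window that starts after $T^0+D$ and lasts longer than $2kT^0$ suffices. The factor $2k$ is optimal: in every medium, for small $T^0$, uniqueness fails on some window of each shorter length. In any medium where rays do not refocus, we also show that a strategic set of sensors determines finitely many sources from records on a half-line. A finite record suffices there if the possible positions form a given finite set.
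\end{abstract}

\section{Introduction}

A faulty generator in a power grid, a leak in a tank and a speaker in a room all act as point sources of waves. Usually neither the position of the source nor its signal is known, and several sources may be active together. The inverse problem is to recover them from a few time records. Three questions arise: how many sensors are needed, where should they be placed, and how long must they record?

Caputo, Hamdi and Knippel \cite{CHK} studied these questions for the wave equation on a finite network, with one source that stops before the end of the record. They used strategic sets, that is, sets on which no eigenvector vanishes, a notion due to El Jai and Pritchard \cite{EP}. One strategic node determines the final state of the network. Two nodes forming a strategic set determine the source, under a rank condition. Caputo and Hamdi \cite{CH} later allowed many simultaneous sources, with a uniqueness theorem that requires sensors on at least half of the nodes.

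In a continuous medium, El Badia and Ha-Duong \cite{EH} identified several point sources with unknown signals from measurements on a portion of the boundary. Qiu, Xu and Zhao \cite{QXZ} treat moving sources in an inhomogeneous medium. They use the whole boundary, or four receivers for a single source under hypotheses on the rays. The work closest to ours is that of Cheng, Lu and Yamamoto \cite{CLY}, who record at one point after the source has stopped. Their source has a known smooth spatial profile and one unknown signal. For the wave equation they prove uniqueness from a finite window in dimension one. They leave this open in higher dimensions, where their result needs an infinite record. Wyman and Xi \cite{WX} showed that, for a generic metric, the complete echo of an impulse emitted and recorded at the same point determines that point. The idea that reverberation can replace an array of sensors is familiar from the experiments of Draeger and Fink \cite{DF}.

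With $k$ unknown signals, one expects the number of sensors to grow with $k$. We show that in a generic compact medium of dimension at least two, with empty or strictly convex boundary, one sensor is enough for every $k$. It may be placed at any interior point other than the sources. Only the recording time grows: signals of duration $T^0$ are determined, together with their positions, by any window longer than $2kT^0$ that starts after $T^0+D$, where $D$ is the travel time diameter (Theorem \ref{main}). For a nonzero source the record also determines the position of the sensor, except that a lone source and the sensor can be exchanged. The factor $2k$ cannot be lowered in any medium, as short signals show (Theorem \ref{sharp}). Finally, in every medium where rays do not refocus, the strategic condition of \cite{CHK} is by itself sufficient for records on a half-line (Theorem \ref{strat}).

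The main proof compares two dimensions. Below a frequency $\Omega$, the signals of two competing sources have about $2kT^0\Omega/\pi$ degrees of freedom, as in Landau and Pollak \cite{LP}. We show that small changes of the medium move a record on a window $I$ in almost $|I|\Omega/\pi$ independent directions. When the second number is larger, a covering argument in the spirit of \cite{SYC} removes all ambiguities at once. It must be carried out with exponential precision, because the Fourier transform of an unknown signal may decay almost exponentially.

Section 2 describes the model and two technical lemmas. Section 3 gives an estimate for the adjoint of the linearized problem. The identifiability theorems are proved in section 4. Section 5 contains examples and section 6 concludes. The geometric lemma is proved in the appendix.

\section{Mathematical modelling and technical results}

Let $(M,g_0)$ be a smooth compact connected Riemannian manifold of dimension $d\ge2$, with interior $M^\circ$, Laplacian $\Delta$ and volume element $dz$. If there is a boundary, we fix the Dirichlet or the Neumann condition on it. A \emph{medium} is a positive function $\rho\in C^\infty(M)$ such that $\partial M$ is empty or has positive definite second fundamental form for the travel time metric $g=\rho g_0$. Lengths and angles refer to $g$, and $D$ is the diameter of $(M,g)$.

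The media form an open subset $\mathcal R$ of $C^\infty(M)$. For a Euclidean domain with positively curved boundary, $\mathcal R$ contains every $\rho$ close to a positive constant. A subset of $\mathcal R$ is \emph{residual} if it contains a countable intersection of dense open sets. Such a subset is dense.

The state $u_F$ solves
\begin{equation}\label{wave}
\rho\,\ddot u-\Delta u=F\quad\text{in }\R\times M,\qquad u=0\quad\text{for }t<0 .
\end{equation}
The admissible set $\mathcal A_k(T^0)$ consists of the sources
\[
F=\sum_{j=1}^k\lambda_j(t)\,\delta_{s_j},
\]
where the $s_j\in M^\circ$ are distinct and the $\lambda_j\in L^2(\R)$ are real and supported in $[0,T^0]$. Some signals may vanish. Sensors are interior points, and we always assume that a sensor is not at one of the sources it records.

Let $-\Delta v^m=\omega_m^2\rho v^m$, with $\omega_m\ge0$ nondecreasing and $(v^m)$ a real orthonormal basis of $L^2(\rho\,dz)$. For $x\ne y$ put
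\begin{equation}\label{green}
G(t;x,y)=\mathcal H(t)\sum_m\frac{\sin\omega_mt}{\omega_m}\,v^m(x)v^m(y),
\end{equation}
where $\mathcal H$ is the Heaviside function and the quotient is $t$ if $\omega_m=0$. The series converges as a distribution in $t$ and vanishes for $|t|<\dist(x,y)$, so the product is well defined. The record at a sensor $o$ is the distribution
\[
u_F(\cdot,o)=\sum_j\lambda_j*G(\cdot;o,s_j).
\]
We write $\hat f(\omega)=\int e^{-i\omega t}f(t)\,dt$, and $\|\cdot\|$ for $L^2$ norms.

A \emph{ray} is a unit speed geodesic through an interior point, reflected at the boundary and continued for all real times. A \emph{segment} is its restriction to a compact interval. By strict convexity, reflections are transversal and finite in number on bounded intervals \cite[\S24.3]{H}, and two interior points are joined by a minimizing segment inside $M^\circ$. Following rays defines a continuous map $\exp_x:T_xM\to M$, which is smooth where its value is interior. Each ray has countably many reflections and conjugate points. Hence $\exp_x$ is a local diffeomorphism at almost every vector.

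We use three standard facts on the forward problem. In the first two, $\mu$ is smooth and supported in a fixed compact interval, and $I$ is a compact interval to the right of it.

\medskip\noindent
\textbf{(F1) Continuity.} The function $\mu*G(\cdot;x,y)\in L^2(I)$ depends continuously on $(\rho,x,y,\mu)$. For some integer $r_0$ it is Lipschitz in $(x,y,\mu)$ when $\mu$ ranges over a bounded subset of $H^{r_0}$, locally uniformly in $\rho$.

This follows from \eqref{green}. The bounds $1+\omega_m\ge cm^{1/d}$ and $\|v^m\|_{C^2}\le C(1+\omega_m)^C$ are locally uniform in $\rho$. Along a convergent sequence of media, the eigenvalues converge by min-max, and a subsequence of the eigenbases converges to an eigenbasis.

\medskip\noindent
\textbf{(F2) Linearization.} Replace $\rho$ by $\rho+V$, with $V$ supported in a fixed compact subset of $M^\circ\setminus\{x,y\}$. Then $\mu*G(\cdot;x,y)\in L^2(I)$ is twice differentiable in $V$ near $0$, and its derivative at $0$ is
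\begin{equation}\label{born}
V\longmapsto-\int_M V(z)\;\mu*\partial_t^2G(\cdot;x,z)*G(\cdot;y,z)\,dz .
\end{equation}
The second derivative is bounded with respect to some $C^p$ norm. The bound is uniform for $V$ near $0$, $\mu$ bounded in $C^\infty$, and $x,y$ away from the compact set.

Indeed, the change $w$ of the wave $u$ solves $(\rho+V)\ddot w-\Delta w=-V\ddot u$. The right-hand side is smooth, so the energy estimates apply to this equation and to its derivatives in $V$.

\medskip\noindent
\textbf{(F3) Geometrical optics} \cite{DH,Ch,GM}. Let $z_0\ne x_0$ be interior points, with $z_0$ a regular value of $\exp_{x_0}$. There are finitely many segments $\gamma$ of bounded length from $x_0$ to $z_0$. Each continues to nearby endpoints $(x,z)$, with a smooth length $\ell_\gamma(x,z)$ whose gradient in $z$ is the arrival direction $\theta_\gamma$. Suppose that the support of $\vartheta\in C_c^\infty(\R)$ contains at least one of the lengths $\ell_\gamma(x_0,z_0)$, and that $\vartheta=1$ near each one it contains. Then, near $(x_0,z_0)$,
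\begin{equation}\label{optics}
\widehat{\vartheta G}(\omega;x,z)=\sum_\gamma e^{-i\omega\ell_\gamma(x,z)}a_\gamma(x,z,\omega).
\end{equation}
The sum runs over the corresponding segments, and each $a_\gamma$ is a classical elliptic symbol of order $(d-3)/2$. The smooth remainder has been absorbed in one of the symbols.

\begin{definition}\label{defs}
A medium is \emph{non-focusing} if, for all $x,x'\in M^\circ$, possibly equal, the directions at $x$ whose ray reaches $x'$ at a positive time form a null set.

Let $X\subset M^\circ$ be finite. A point $z\in M^\circ\setminus X$ is \emph{regular for $X$} if it is a regular value of $\exp_x$ for each $x\in X$, and every ray that meets both $X$ and $z$ meets each of them exactly once. It is \emph{separating for $X$} if, in addition, the vectors $\theta_\gamma+\theta_{\gamma'}$ are pairwise non-parallel, where $\{\gamma,\gamma'\}$ runs over the unordered pairs of distinct segments from $X$ to $z$.

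A medium is \emph{separating} if it is non-focusing and, for every finite $X$, almost every point is separating for $X$.
\end{definition}

At a regular point, distinct segments from $X$ lie on distinct rays. Their arrival directions are therefore non-parallel, and $\theta_\gamma+\theta_{\gamma'}\ne0$. At a separating point, a small mirror with normal $\theta_\gamma+\theta_{\gamma'}$ creates exactly one new path between points of $X$.

\begin{lemma}\label{geom}
(a) In a non-focusing medium, almost every point is regular for a given finite set. (b) The separating media form a residual subset of $\mathcal R$.
\end{lemma}

The proof is given in the appendix. The next lemma isolates one wave from a sum of waves with different directions.

\begin{lemma}\label{sep}
Let $\tau_1,\dots,\tau_q$ be smooth real functions near a point $z_0$ of a manifold, whose differentials at $z_0$ are nonzero and pairwise non-parallel. For classical elliptic symbols $a_\alpha$, put
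\[
A_\alpha f(z)=\int e^{i\omega\tau_\alpha(z)}a_\alpha(z,\omega)\hat f(\omega)\,d\omega .
\]
Given a small neighbourhood $U$ of $z_0$ and a compact interval $J_0$, there are $r$, $C$ and an open interval $J\ni\tau_1(z_0)$ such that
\begin{equation}\label{sepest}
\|f_1'\|_{L^2(J)}\le C\Big(\Big\|\sum_\alpha A_\alpha f_\alpha\Big\|_{H^r(U)}+\sum_\alpha\|f_\alpha\|\Big)
\end{equation}
whenever the $f_\alpha$ are supported in $J_0$ and the right-hand side is finite. If the data depend smoothly on a parameter, the estimate is uniform for nearby values of it.
\end{lemma}

\begin{proof}
Shrink $U$ so that, in a chart, the set of directions $\pm d\tau_1$ and the set of directions $\pm d\tau_\alpha$, $\alpha\ne1$, have disjoint closures. Take a pseudodifferential operator $\Pi$ of order zero, with kernel compactly supported in $U\times U$. Choose it microlocally equal to the identity near the first set, over a neighbourhood of $z_0$, and smoothing near the second set.

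The kernel of $A_\alpha$ is conormal to $\{t=\tau_\alpha(z)\}$. Hence, on a smaller neighbourhood $U'$, the operators $(1-\Pi)A_1$ and $\Pi A_\alpha$, $\alpha\ne1$, have smooth kernels. So $\|A_1f_1\|_{H^r(U')}$ is bounded by the right-hand side of \eqref{sepest}, for any given $r$.

On a curve through $z_0$ parametrized by $t=\tau_1$, the operator $A_1$ is an elliptic pseudodifferential operator in $t$. The trace theorem and the elliptic estimate give \eqref{sepest} for large $r$. The constants involve only finitely many seminorms of the data and the lower bounds in the hypotheses, which gives the uniformity.
\end{proof}

\section{Adjoint problem}

A \emph{configuration} is a list of $n$ distinct unordered pairs $\{x_j,y_j\}$ of interior points, with $x_j\ne y_j$. Different pairs may share a point. We denote by $X$ the tuple of distinct points that occur, and we keep the pattern of pairs fixed when $X$ moves. Put $G_j=G(\cdot;x_j,y_j)$. For $f=(f_1,\dots,f_n)$ smooth and compactly supported, define
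\[
Bf(z)=\sum_{j=1}^n\int f_j(t)\,\big[\partial_t^2G(\cdot;x_j,z)*G(\cdot;y_j,z)\big](t)\,dt,\qquad z\notin X .
\]
Let $\mu_j$ be smooth signals as in (F2), and let $\psi\in L^2(I)$. By \eqref{born}, the derivative of $\langle\psi,\sum_j\mu_j*G_j\rangle$ with respect to the medium, in the direction $V$, is
\begin{equation}\label{adj}
-\int_M V\,Bf\,dz,\qquad\text{where}\quad f_j(t)=\int\psi(t+t')\mu_j(t')\,dt' .
\end{equation}
We show that $Bf$ controls all the components of $f$ outside a set of times of small measure.

\begin{proposition}\label{adjprop}
Let $\rho$ be separating, $X_0$ a configuration, $J_0\subset(D,\infty)$ a compact interval and $\eps>0$. There are a compact neighbourhood $\mathcal N$ of $X_0$, a function $\zeta\in C_c^\infty(M^\circ)$ whose support avoids all $X\in\mathcal N$, a finite union of intervals $J\subset J_0$ with $|J_0\setminus J|<\eps$, and constants $r,C_1$ such that
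\begin{equation}\label{adjest}
\|f'\|_{L^2(J)}\le C_1\big(\|\zeta Bf\|_{H^r}+\|f\|\big)
\end{equation}
for all $X\in\mathcal N$ and all smooth $f$ supported in $J_0$.
\end{proposition}

\begin{proof}
Let $z_0$ be separating for $X_0$. By causality we may replace $G$ by $\vartheta G$ in the definition of $B$, with $\vartheta$ as in (F3) and equal to $1$ on $[0,\max J_0+1]$. Then \eqref{optics} gives, near $z_0$,
\[
Bf(z)=-\frac1{2\pi}\sum_{j,\gamma,\gamma'}\int e^{i\omega(\ell_\gamma+\ell_{\gamma'})}\,\omega^2\,\overline{a_\gamma a_{\gamma'}}\;\hat f_j(\omega)\,d\omega ,
\]
where $\gamma$ starts at $x_j$ and $\gamma'$ at $y_j$. The pairs $\{x_j,y_j\}$ are distinct, so each unordered pair of segments occurs at most once. The phases have gradients $\theta_\gamma+\theta_{\gamma'}$, and Lemma \ref{sep} applies. It bounds $f_j'$ near the time $\ell_\gamma+\ell_{\gamma'}$ in terms of $\|f\|$ and a Sobolev norm of $Bf$ near $z_0$, uniformly for $X$ near $X_0$.

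For fixed $j$, let $\mathcal T_j$ be the union of the open time intervals obtained in this way from all separating points. We claim that the compact set $E=J_0\setminus\mathcal T_j$ is null. Suppose that $|E|>0$. For a unit vector $\theta$ at $x_j$, the function
\[
t\longmapsto t+\dist(y_j,\exp_{x_j}t\theta)
\]
is Lipschitz, is at most $D$ at $t=0$, and tends to infinity. Its range contains $E$. Lipschitz maps preserve null sets, so the preimage of $E$ has positive measure. By Fubini's theorem, so does the closed set
\[
\{v\in T_{x_j}M:\ |v|+\dist(y_j,\exp_{x_j}v)\in E\}.
\]
Since $\exp_{x_j}$ is a local diffeomorphism almost everywhere, the image of this set has positive measure. It therefore contains a separating point $z_0=\exp_{x_j}v$. Take for $\gamma$ the segment given by $v$, and for $\gamma'$ a minimizing segment from $y_j$ to $z_0$. Then $\ell_\gamma+\ell_{\gamma'}\in E\cap\mathcal T_j$, a contradiction.

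Thus $J_0\cap\bigcap_j\mathcal T_j$ contains a finite union $J$ of compact intervals with $|J_0\setminus J|<\eps$. Finitely many of the local estimates cover $J$ for all $j$. Add them, and take $\zeta=1$ on the corresponding small neighbourhoods of separating points.
\end{proof}

\section{Identifiability}

\subsection{Identifiability in a generic medium}

\begin{theorem}\label{main}
There is a residual set $\mathcal R_*\subset\mathcal R$ such that the following holds for every $\rho\in\mathcal R_*$, every $k\ge1$, every $T^0>0$ and every window $(T^*,T)$ with
\[
T^*\ge T^0+D,\qquad T-T^*>2kT^0 .
\]
Let $F,F'\in\mathcal A_k(T^0)$ be recorded at $o$ and $o'$ respectively, and suppose that $u_F(\cdot,o)=u_{F'}(\cdot,o')$ on $(T^*,T)$.
\begin{enumerate}
\item If $o=o'$, then $F=F'$.
\item If $o\ne o'$, then $F=\lambda\delta_{o'}$ and $F'=\lambda\delta_o$ for one signal $\lambda$, possibly zero.
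\end{enumerate}
\end{theorem}

The second case is unavoidable, since $G(t;x,y)=G(t;y,x)$. To prove the theorem, subtract the two records and collect the terms that belong to the same unordered pair of points. At most $2k$ pairs occur, and the next theorem shows that the collected signal of each pair vanishes. This gives the first assertion. It also gives the second, because for $o\ne o'$ the only pair that can occur in both records is $\{o,o'\}$.

\begin{theorem}\label{indep}
There is a residual set $\mathcal R_*\subset\mathcal R$ with the following property. Let $\rho\in\mathcal R_*$, take any configuration of $n$ pairs, and let $\lambda_1,\dots,\lambda_n\in L^2(\R)$ be real and supported in $[0,T^0]$. If $\sum_j\lambda_j*G_j=0$ on $(T^*,T)$, where $T^*\ge T^0+D$ and $T-T^*>nT^0$, then all the $\lambda_j$ vanish.
\end{theorem}

\begin{proof}
\textbf{Step 1: the residual set.}
Fix a countable family of compact sets of configurations that contains a neighbourhood base of every configuration. Take a set $\mathcal N$ from this family, an integer $Q\ge1$, and positive rationals $L,a,b,\eps$ with $L+2\eps<a<b$. Put
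\[
I=[a,b],\qquad\delta=\eps^2/4,\qquad\kappa=\eps\delta .
\]
Let $\mathcal K$ be the set of $(X,\lambda)$ such that $X\in\mathcal N$, the $\lambda_j$ are real, smooth and supported in $[0,L]$, and
\begin{equation}\label{class}
\|\lambda_j^{(p)}\|_\infty\le Q^{p+1}(p!)^2\quad(p\ge0),\qquad |E_\Omega|\le\eps^2\Omega\quad(\Omega\ge Q).
\end{equation}
Here
\[
E_\Omega=\{\omega\in[-\Omega,\Omega]:\ |\hat\lambda_1(\omega)|<e^{-\kappa\Omega}\}.
\]
The second condition in \eqref{class} is closed by Fatou's lemma, so $\mathcal K$ is compact for the $C^\infty$ topology.

Let $\mathcal B$ be the set of media in which $\sum_j\lambda_j*G_j$ vanishes on $[a-\eps,b+\eps]$ for some $(X,\lambda)\in\mathcal K$. By (F1) it is closed, so its boundary is nowhere dense. There are countably many sets $\mathcal B$. We define $\mathcal R_*$ as the set of separating media that lie on the boundary of none of them. It is residual by Lemma \ref{geom}.

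Suppose that the theorem fails for some $\rho\in\mathcal R_*$ and some configuration $X_0$, with $\lambda_1\ne0$. Convolve all the signals with a nonzero bump function of Gevrey class $2$, supported in a very short interval starting at $0$. The first signal remains nonzero, and the first condition in \eqref{class} holds for large $Q$. We can then choose $L,a,b$ with $|I|>nL$, and afterwards $\eps<1/6$, so that the signals are supported in $[0,L]$, the sum vanishes on $[a-\eps,b+\eps]$, and
\begin{gather}
J_0:=[a-L-\eps,\,b+\eps]\subset(D,\infty),\notag\\
n(1+\eps)(L+2\eps)<(1-6\eps)(|I|-C_0\eps),\qquad C_0:=2|I|+40n .\label{gap}
\end{gather}
Apply Proposition \ref{adjprop}, and shrink its neighbourhood $\mathcal N$ to a member of our countable family.

A nonzero compactly supported function satisfies
\[
\int\frac{\log^-|\hat\lambda_1(\omega)|}{1+\omega^2}\,d\omega<\infty,
\]
see \cite{K}. By dominated convergence,
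\[
\frac{\kappa\Omega\,|E_\Omega|}{1+\Omega^2}\le\int_{\{\log^-|\hat\lambda_1|>\kappa\Omega\}}\frac{\log^-|\hat\lambda_1|}{1+\omega^2}\,d\omega\longrightarrow0 .
\]
So the second condition in \eqref{class} also holds for large $Q$. Thus $\rho$ belongs to the corresponding set $\mathcal B$, and by the definition of $\mathcal R_*$ it is an interior point of $\mathcal B$.

We shall contradict this. From now on all these data are fixed and $\Omega$ is large. Constants $C$ do not depend on $\Omega$ or on $(X,\lambda)\in\mathcal K$.

\medskip\noindent
\textbf{Step 2: counting the signals.}
Define the filter
\[
\chi(t)=\frac{\sin\Omega t}{\pi t}\,e^{-\Omega t^2}\quad(|t|\le\eps),\qquad\chi(t)=0\quad(|t|>\eps).
\]
Without the truncation, $\hat\chi$ would be the convolution of the indicator of $[-\Omega,\Omega]$ with a Gaussian probability density of variance $2\Omega$. The truncation changes it by at most $Ce^{-\eps^2\Omega}$. Hence
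\begin{equation}\label{filter}
|\hat\chi|\le2,\qquad|\hat\chi|\ge\tfrac13\ \text{ for }|\omega|\le\Omega,\qquad|\hat\chi|\le2e^{-\delta\Omega}\ \text{ for }|\omega|\ge(1+\eps)\Omega .
\end{equation}
For $(X,\lambda)\in\mathcal K$ put $\mu_j=\chi*\lambda_j$. These functions are supported in $[-\eps,L+\eps]$ and are uniformly bounded in each Sobolev space. Let $R_{X,\lambda}(V)\in L^2(I)$ be the function $\sum_j\mu_j*G_j$, computed in the medium $\rho+V$. If $\rho+V\in\mathcal B$, then $R_{X,\lambda}(V)=0$ for some $(X,\lambda)\in\mathcal K$.

Expand $\mu_j$ in a Fourier series on $[-\eps,L+\eps]$. By \eqref{filter}, the frequencies above $(1+\eps)\Omega$ contribute at most $Ce^{-\delta\Omega}$ to its $H^{r_0}$ norm. The remaining terms, with this norm, and the points of $X$ range over a ball of radius $C$ in a Euclidean space of dimension
\[
q\le n(1+\eps)(L+2\eps)\Omega/\pi+C .
\]
Any subset of this ball has an $e^{-\delta\Omega}$-net of at most $(Ce^{\delta\Omega})^q$ of its own points. By (F1), we obtain a finite set $\mathcal K_\Omega\subset\mathcal K$ with
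\begin{equation}\label{net}
\log\#\mathcal K_\Omega\le\frac{\delta\Omega^2}{\pi}\,n(1+\eps)(L+2\eps)+C\Omega ,
\end{equation}
and a constant $C_2$ such that, for $V$ in a fixed neighbourhood of $0$,
\begin{equation}\label{small}
\rho+V\in\mathcal B\quad\Longrightarrow\quad\|R_{X,\lambda}(V)\|\le C_2e^{-\delta\Omega}\ \text{ for some }(X,\lambda)\in\mathcal K_\Omega .
\end{equation}

\medskip\noindent
\textbf{Step 3: counting the test functions.}
Fix $(X,\lambda)\in\mathcal K$. We construct a subspace $\Psi\subset L^2(I)$ of dimension
\[
N=\lfloor(|I|-C_0\eps)\Omega/\pi\rfloor
\]
such that, for $\psi\in\Psi$, the function $f$ of \eqref{adj} satisfies
\begin{equation}\label{three}
\|f\|\ge C^{-1}e^{-\kappa\Omega}\|\psi\|,\qquad\|f^{(p)}\|\le(3\Omega)^p\|f\|,\qquad\|f\|\le\|\zeta Bf\|_{H^r}.
\end{equation}
The middle inequality is meant for each fixed $p\ge1$, once $\Omega$ is large. Note that $f$ is smooth and supported in $J_0$, and that $\hat f_j=\hat\psi\,\overline{\hat\mu_j}$.

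Start from the span of the functions $\sin(m\pi(t-a)/|I|)$ with $0<m\pi/|I|\le(1-\eps)\Omega$, extended by zero outside $I$. In this space $\|\psi'\|\le(1-\eps)\Omega\|\psi\|$, and therefore
\[
\frac1{2\pi}\int_{-\Omega}^{\Omega}|\hat\psi|^2\ge\eps\|\psi\|^2 .
\]
The nonnegative quadratic form $\frac1{2\pi}\int_{E_\Omega}|\hat\psi|^2$ on $L^2(I)$ has trace $|I||E_\Omega|/2\pi$. By \eqref{class}, at most $\eps|I|\Omega/\pi$ of its eigenvalues exceed $\eps/2$. We require $\psi$ to be orthogonal to the corresponding eigenvectors. Then
\[
\|f_1\|^2\ge\frac{e^{-2\kappa\Omega}}{18\pi}\int_{[-\Omega,\Omega]\setminus E_\Omega}|\hat\psi|^2\ge\frac{\eps}{18}\,e^{-2\kappa\Omega}\|\psi\|^2 ,
\]
which is the first inequality.

Splitting the frequencies at $2\Omega$ and using \eqref{filter} gives
\[
\|f^{(p)}\|\le(2\Omega)^p\|f\|+C_pe^{-\delta\Omega}\|\psi\| .
\]
Since $\kappa<\delta$, the second inequality follows from the first.

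Next, divide $J$ into intervals of length at most $1/(4C_1)$, and $J_0\setminus J$ into intervals of length at most $1/(12\Omega)$. This can be done with at most $12\eps\Omega+C$ intervals. We require every $f_j$ to have mean zero on each of them. Poincar\'e's inequality, \eqref{adjest} and the second inequality give
\[
\|f\|\le\frac{\|f'\|_{L^2(J)}}{4C_1}+\frac{\|f'\|}{12\Omega}\le\frac14\|\zeta Bf\|_{H^r}+\frac12\|f\| ,
\]
which proves the third.

All our requirements are linear in $\psi$. They leave a space of dimension at least $(1-2\eps)|I|\Omega/\pi-12n\eps\Omega-C$. This exceeds $N$ for large $\Omega$, because $12\pi<40$.

\medskip\noindent
\textbf{Step 4: perturbing the medium.}
Put $h=\zeta Bf$. By \eqref{green}, each Sobolev norm of $h$ is bounded by some Sobolev norm of $f$. So \eqref{three} gives $\|h\|_{H^p}\le\Omega^{C_p}\|f\|$. Together with $\|f\|^2\le\|h\|_{H^r}^2\le C\|h\|\,\|h\|_{H^{2r}}$, this yields
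\[
\|h\|\ge\Omega^{-C}\|f\|,\qquad\|h\|_{H^1}\le\Omega^C\|h\| .
\]
Since $1+\omega_m\ge cm^{1/d}$, there is an integer $P\le\Omega^C$, the same for all $(X,\lambda)$ and $\psi$, such that the first $P$ eigenfunctions carry at least half of the squared norm of $h$ in $L^2(\rho\,dz)$. Set
\[
\sigma=e^{-2\kappa\Omega},\qquad\eta=e^{-3\kappa\Omega},\qquad V_c=\rho\,\zeta\sum_{m\le P}c_mv^m\quad(c\in\R^P,\ |c|\le\eta).
\]
We have $\|V_c\|_{C^p}\le\Omega^{C_p}|c|$. Hence $V_c\to0$ in $C^\infty(M)$ as $\Omega\to\infty$, uniformly in $c$.

Let $\Phi(c)$ be the orthogonal projection of $R_{X,\lambda}(V_c)$ onto $\Psi$. By \eqref{adj}, the vector $-D\Phi(0)^*\psi$ consists of the first $P$ coefficients of $h$. Thus
\[
|D\Phi(0)^*\psi|\ge\Omega^{-C}e^{-\kappa\Omega}\|\psi\|\ge\sigma\|\psi\| .
\]
So $W=(\ker D\Phi(0))^\perp$ has dimension $N$, and $\|D\Phi(0)w\|\ge\sigma|w|$ on $W$. By (F2), $\|D\Phi(c)-D\Phi(0)\|\le\Omega^C\eta\le\sigma/2$ on the ball $|c|\le\eta$. It follows that
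\[
\|\Phi(c)-\Phi(c')\|\ge\frac\sigma2|c-c'|\qquad\text{when }c-c'\in W .
\]
The set where $\|\Phi\|\le C_2e^{-\delta\Omega}$ therefore meets each translate of $W$ in a set of diameter at most $4C_2e^{-\delta\Omega}/\sigma$.

The ball $|c|\le\eta$ contains the product of a ball of radius $\eta/\sqrt P$ in $W$ and a ball of radius $\eta\sqrt{1-1/P}$ in $W^\perp$. By Fubini's theorem, the proportion of its volume on which $\|R_{X,\lambda}(V_c)\|\le C_2e^{-\delta\Omega}$ is at most
\[
2\Big(\frac{4C_2\sqrt P\,e^{-\delta\Omega}}{\sigma\eta}\Big)^N\le e^{-(1-6\eps)\delta\Omega N}.
\]
Sum this over $\mathcal K_\Omega$. By \eqref{net} and \eqref{small}, the proportion of $c$ for which $\rho+V_c\in\mathcal B$ is at most
\[
\exp\Big(\frac{\delta\Omega^2}{\pi}\Big[n(1+\eps)(L+2\eps)-(1-6\eps)(|I|-C_0\eps)\Big]+C\Omega\Big).
\]
This tends to zero by \eqref{gap}. So there are media outside $\mathcal B$ arbitrarily close to $\rho$, which contradicts Step 1.
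\end{proof}

\subsection{Length of the time record}

The next theorem shows that, in any medium, the first assertion of Theorem \ref{main} becomes false if $2k$ is replaced by a smaller number.

\begin{theorem}\label{sharp}
Let $\rho\in\mathcal R$, $o\in M^\circ$ and $k\ge1$. There is $T^*>D+1$ such that, for all sufficiently small $T^0$ and all $T$ with $0<T-T^*<2kT^0$, two different sources in $\mathcal A_k(T^0)$ have the same record at $o$ on $(T^*,T)$.
\end{theorem}

\begin{proof}
The map $\exp_o$ is a local diffeomorphism at some vector of length greater than $D+1$. By Sard's theorem there is a regular value $s\ne o$ reached by a segment $\gamma$ of length $T^*>D+1$. Two different segments of equal length from $o$ to $s$ have different arrival directions, so their length functions have different gradients. After moving $s$ to a nearby regular value, we may assume that no other segment has the same length as $\gamma$.

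Take $\vartheta$ equal to $1$ near $T^*$, with no other length in its support. Put $I=(T^*,T)$. If $T^0$ is small, only $\vartheta G$ contributes to records on $I$. The function $\ell_\gamma(o,\cdot)$ takes all values near $T^*$, and $|I|<2kT^0$. So we can choose distinct points $s_1,\dots,s_{2k}$ near $s$ such that the intervals $(\ell_j,\ell_j+T^0)$ cover $\bar I$, where $\ell_j=\ell_\gamma(o,s_j)$. For small $\eps>0$ there are functions
\[
\beta_j\in C_c^\infty(\ell_j+2\eps,\ \ell_j+T^0-2\eps)\qquad\text{with}\quad\sum_j\beta_j=1\ \text{ on }\bar I .
\]

Let $g_j=\vartheta G(\cdot;o,s_j)$. By \eqref{optics}, $e^{i\omega\ell_j}\hat g_j$ is an elliptic symbol of order at least $-1/2$. Invert it at high frequencies and cut off the resulting kernel. This gives a real distribution $q_j$, supported within $\eps$ of $-\ell_j$, such that $q_j*g_j$ is the Dirac mass plus a smooth function. Convolution with $q_j$ maps $H^1$ into $L^2$.

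Fix a bounded extension $h\mapsto\tilde h$ from $H^1(I)$ to $H^1(\R)$, and put $\Lambda_jh=q_j*(\beta_j\tilde h)$. This signal is supported in $[\eps,T^0-\eps]$, and
\[
\sum_jg_j*\Lambda_jh=h+Kh\quad\text{on }I,
\]
with $K$ compact on $H^1(I)$. The range of $1+K$ has finite codimension. Hence there are a nonzero $\varphi\in C_c^\infty(0,\eps)$ and an $h$ with $h+Kh=-g_1*\varphi$ on $I$.

Set $\lambda_1=\varphi+\Lambda_1h$, which is nonzero, and $\lambda_j=\Lambda_jh$ for $j>1$. The sources $\sum_{j\le k}\lambda_j\delta_{s_j}$ and $-\sum_{j>k}\lambda_j\delta_{s_j}$ are different and have the same record on $I$.
\end{proof}

\subsection{Strategic observation points}

Theorem \ref{main} does not say whether a given medium belongs to $\mathcal R_*$. The following criterion has explicit hypotheses, at the price of a longer record. As in \cite{CHK,CH}, a finite set $O\subset M^\circ$ is \emph{strategic} if no nonzero eigenfunction vanishes on all of $O$. It may consist of one point.

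\begin{theorem}\label{strat}
Let $\rho$ be non-focusing, $O$ a strategic set and $T^*\ge T^0$.
\begin{enumerate}
\item The records at $O$ on $(T^*,\infty)$ determine the source in $\bigcup_k\mathcal A_k(T^0)$.
\item For each finite set $S\subset M^\circ\setminus O$ there is $T<\infty$ such that the records at $O$ on $(T^*,T)$ distinguish all the sources in $\bigcup_k\mathcal A_k(T^0)$ whose positions lie in $S$.
\end{enumerate}
\end{theorem}

\begin{proof}
1. Suppose that $F=\sum_{j=1}^n\lambda_j\delta_{s_j}$ has zero records on a half-line. We must show that $F=0$. After convolution with a bump function, we may assume that the signals are smooth and supported in some interval $[0,L]$. For $t>L$, the state is an affine function of $t$ plus
\[
\sum_{\omega_m>0}\frac{\operatorname{Im}(e^{i\omega_mt}b_m)}{\omega_m}\,v^m(z),\qquad b_m=\sum_j\hat\lambda_j(\omega_m)v^m(s_j).
\]
The series converges absolutely. Since the records vanish, the affine part is constant. Taking mean values against $e^{-i\omega t}$ shows, for each $\omega>0$, that $\sum_{\omega_m=\omega}b_mv^m$ vanishes on $O$. As $O$ is strategic, all the $b_m$ vanish. This is the argument of \cite{CHK}.

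We finish with a regularity argument of the kind used in \cite{BLR}. Let $\mathcal Z$ be the closed subspace of $L^2(\R)^n$ formed by the signals supported in $[0,L]$ for which $b_m=0$ whenever $\omega_m>0$. For $\lambda\in\mathcal Z$, the state is smooth for $t>L$.

Fix $j$. By Lemma \ref{geom}(a), some point $z_0$ that is regular for $\{s_1,\dots,s_n\}$ is reached from $s_j$ by a segment of length $\ell>L$. Let $t_0\in[0,L]$. Near $(t_0+\ell,z_0)$, formula \eqref{optics} gives
\[
u_F(t,z)=\frac1{2\pi}\sum_\gamma\int e^{i\omega(t-\ell_\gamma)}a_\gamma\,\hat\lambda_{j(\gamma)}(\omega)\,d\omega ,
\]
where $\gamma$ starts at $s_{j(\gamma)}$. The phases have pairwise non-parallel gradients $(1,-\theta_\gamma)$. By Lemma \ref{sep}, $\lambda_j$ is in $H^1$ near $t_0$.

Thus differentiation maps $\mathcal Z$ into itself, and it is bounded there by the closed graph theorem. So $\|\lambda^{(p)}\|\le C^p\|\lambda\|$ for all $p$, and $\hat\lambda$ has compact support. Since $\hat\lambda$ is entire, $\lambda=0$.

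\medskip
2. We use a determinant argument modelled on zero estimates in transcendence theory \cite{Sh}. For a nonzero source $F$ with positions in $S$, let $t(F)$ be the supremum of the $T\ge T^*$ such that its records vanish on $(T^*,T)$. It is finite by the first part. By linearity, it suffices to show that it is bounded.

Suppose not, and put $q=|S|+|O|$. Choose $F_0,\dots,F_q$ with
\[
t(F_0)>T^*,\qquad t(F_{p+1})>t(F_p)+qT^* .
\]
Let $\lambda^p$ be the vector of signals of $F_p$. Split its vector of records as $U_p^-+U_p^+$, where $U_p^-$ is supported in $[0,T^*]$ and the support of $U_p^+$ begins at $t(F_p)$.

Compactly supported distributions form an integral domain under convolution. The $q+1$ vectors $(\lambda^p,U_p^-)$ have $q$ components, so they satisfy a nontrivial relation
\[
\sum_pc_p*(\lambda^p,U_p^-)=0 .
\]
By Cramer's rule we may take each $c_p$ to be zero or, up to sign, a minor of order at most $q$. It is then supported in $[0,qT^*]$. Recording commutes with convolution, so $\sum_pc_p*U_p^+=0$.

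By Titchmarsh's theorem \cite[Theorem 4.3.3]{H}, the left endpoints of supports add under convolution. If $p$ is the first index with $c_p\ne0$, the support of $c_p*U_p^+$ therefore begins no later than $t(F_p)+qT^*$. All later terms begin strictly after this time, so the sum cannot vanish.
\end{proof}

\section{Examples}

\subsection{A rectangular room}

Take $M=\prod_{p=1}^d[0,L_p]$ with $d\ge2$, $\rho=1$ and the Neumann condition. Assume that the numbers $L_p^{-2}$ are rationally independent, so that the spectrum is simple. The eigenfunctions are products of cosines, so a point $o$ is strategic when all the ratios $o_p/L_p$ are irrational.

Although this domain has corners, both conclusions of Theorem \ref{strat} hold for $O=\{o\}$. Smoothness was used only to show that $\mathcal Z=\{0\}$. Even reflection in the walls turns the state into a wave on a flat torus, driven by finitely many point sources. The torus is non-focusing, since two of its points are joined by countably many segments, and the same argument applies there. Thus the record of one microphone on a half-line determines any finite number of point speakers and their signals of finite duration.

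\subsection{A ball}

Some hypothesis on the medium is necessary. In the unit ball of $\R^3$, with $\rho=1$ and the Dirichlet condition, take a nonzero $\beta\in C_c^\infty(0,1)$. The function
\[
u(t,z)=\frac{\beta(t-|z|)-\beta(t+|z|-2)}{4\pi|z|}
\]
solves \eqref{wave} with a source at the centre emitting $\beta(t)-\beta(t-2)$. It vanishes everywhere for $t>3$, so no later record detects the source.

\subsection{A finite network}

On the connected finite networks of \cite{CHK}, one sensor cannot even locate one source. The Laplace transform of the response at $o$ to an impulse at a node $s$ is a quotient $p_s/q$ of nonzero polynomials, with $q$ independent of $s$. For a bump function $\beta$, the signal $p_{s'}(\partial_t)\beta$ at $s$ and the signal $p_s(\partial_t)\beta$ at $s'$ give the same record for all time. Theorem \ref{indep} shows that a generic continuous medium has no relation of this kind.

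\section{Conclusion}

In a known generic compact medium of dimension at least two, with empty or strictly convex boundary, one sensor identifies any finite number of point sources and their signals of finite duration. Its placement is free. For $k$ sources of duration $T^0$, any window longer than $2kT^0$ that starts after $T^0+D$ suffices, and the factor $2k$ cannot be lowered.

These are uniqueness results, and we have not proved a stability estimate. We have also not treated windows of length exactly $2kT^0$, and our counterexamples for shorter windows use small $T^0$. The main remaining questions are stable reconstruction and the extension to nonconvex cavities.

\section*{Appendix: proof of Lemma \ref{geom}}

Two short geodesic arcs with two common points share an arc. Hence segments that lie on different rays have finitely many common points. Here rays that differ by a shift or reversal of time are identified. Likewise, a segment has finitely many multiple points unless it runs twice through an arc. If it does so in the same direction, it returns to its initial point before its end. If it does so in opposite directions, it meets the boundary perpendicularly before its end.

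\medskip\noindent
\textbf{Part (a).}
Let $x\in X$. For almost every direction at $x$, the ray meets $X$ only at time $0$. Such a ray is not periodic. It has no perpendicular reflection, since that would bring it back to $x$. So it has countably many multiple points.

By Fubini's theorem, the vectors $v\in T_xM$ whose direction is exceptional, or for which $\exp_xv$ is a multiple point of the ray, form a null set. Its image under $\exp_x$ is null. The critical values of $\exp_x$ are null by Sard's theorem. This proves (a).

\medskip\noindent
\textbf{Part (b).}
The perturbation method is the classical one for geodesic flows \cite{KT}. Sogge and Zelditch \cite{SZ} proved the related fact that, for a generic metric on a closed manifold, the looping directions are null at every point. We use two tools.

\medskip\noindent
\emph{Bending.} Take a short interior arc that a segment $\gamma$ traverses only once, and a normal Jacobi field $Y$ along it. Let $\beta$ rise from $0$ to $1$ inside the arc. Choose $\phi$ supported in a thin neighbourhood of the arc, with
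\[
\phi=0,\qquad\nabla\phi=\beta''Y+2\beta'Y'\qquad\text{along the arc}.
\]
Replace $\rho$ by $e^{2s\phi}\rho$ and keep the initial data of $\gamma$. The variation field at $s=0$ solves the Jacobi equation with right-hand side $\nabla\phi$, so it equals $\beta Y$ on the arc. The linearized ray flow is invertible, including at transversal reflections. We can therefore prescribe both the normal displacement and its derivative at the end of $\gamma$.

\medskip\noindent
\emph{Transversality.} Let $\mathcal X$ and $Z$ be finite-dimensional manifolds, $h$ a smooth real function on an open subset of $\mathcal R\times\mathcal X\times Z$, and $q>\dim\mathcal X$. Call $(z_1,\dots,z_q)$ \emph{independent} at $(\rho,X)$ if the linear forms $D_\rho h(\rho,X,z_p)$ are linearly independent. We claim that, for a residual set of $\rho$ and for every $X$, the independent tuples of zeros of $h(\rho,X,\cdot)$ form a null subset of $Z^q$.

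Indeed, the independent tuples form an open subset of $\mathcal R\times\mathcal X\times Z^q$. Let $\Theta=(h(\rho,X,z_p))_{p\le q}$ on this set. Cover it by countably many products $U\times K$, with $U$ open and $K$ compact, on each of which $D_\rho\Theta$ maps a fixed finite-dimensional space $W$ of variations onto $\R^q$. Consider the $\rho\in U$ for which $\Theta(\rho,\cdot)$ has a critical zero in $K$. This set is closed in $U$. By Sard's theorem it meets every translate of $W$ in a null set, so it is nowhere dense.

Outside the union of these sets, the zeros of $\Theta(\rho,\cdot)$ form a manifold of dimension $\dim\mathcal X+q\dim Z-q$. This is less than $\dim Z^q$, so its projection to $Z^q$ is null. The claim follows.

\medskip\noindent
\emph{Coincidences.} We apply the claim to three kinds of coincidence. For each we give a local function $h$ that vanishes when the coincidence occurs.
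\begin{enumerate}
\item Here $X=(x,x')$ and $z$ is a direction at $x$, in a local trivialization of the sphere bundle. A segment with this initial direction ends at $x$ or $x'$. Before its end, it has neither returned to $x$ nor met the boundary perpendicularly. Take a coordinate hyperplane through the target point, transversal to the segment. For nearby data, let $h$ be a coordinate, along this hyperplane, of the crossing point minus the target. Bending with a suitable final displacement changes $h$ to first order.

\item The setting is the same, but the segment ends at a perpendicular impact on the boundary. Let $h$ be a tangential component of the incoming velocity. Bending with zero final displacement and a suitable derivative changes $h$ to first order.

\item Here $X$ is a tuple of distinct points and $z$ is regular for $X$. Two different pairs $\{\gamma_1,\gamma_2\}$ and $\{\gamma_3,\gamma_4\}$ of segments from $X$ to $z$ satisfy
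\[
(\theta_1+\theta_2)\wedge(\theta_3+\theta_4)=0 .
\]
We label them so that $\gamma_1$ differs from the other three. By the implicit function theorem, the segments continue smoothly to nearby $(\rho,X,z)$. Bending $\gamma_1$ with zero final displacement varies $\theta_1$ by any chosen $w\perp\theta_1$. The vector $\theta_3+\theta_4$ is a nonzero multiple of $\theta_1+\theta_2$, which is not orthogonal to $\theta_1$. So $w\wedge(\theta_3+\theta_4)\ne0$ for $w\ne0$. Let $h$ be a coordinate of the wedge product that is changed in this way.
\end{enumerate}

In each case the distinguished segment has finitely many multiple points, and meets the other segments of the coincidence in finitely many points. The bending can be done on any short interior arc of it that avoids these points. The function $h$ depends on the medium only near the segments involved, and the same $h$ serves for all nearby coincidences of the same kind.

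A coincidence is specified by $(\rho,X,z)$ and by the initial directions and lengths of its segments. These data lie in a separable metrizable space, so countably many functions $h$ suffice. Take $\rho$ in the intersection of the corresponding residual sets.

Fix $X$ and one of these functions $h$. Let $Z_0$ be the set of $z$ that occur in its coincidences. For all tuples in $Z_0^q$ outside a null set, segments attached to different $z_p$ lie on different rays. For the first two kinds, this holds because a ray passes through $x$ in countably many directions. For the third, the rays through $X$ and a regular point are countable in number, so they cover a null subset of $M$ since $d\ge2$.

For such a tuple, each distinguished segment has an arc that is traversed once and avoids all the other segments. Bending it changes $h(\rho,X,z_p)$ and none of the other values of $h$. The tuple is therefore independent. By the claim, $Z_0^q$ is null, and hence so is $Z_0$.

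A ray from $x$ that reaches $x'$ gives a coincidence of the first or second kind: stop it when it first meets $\{x,x'\}$ at a positive time or hits the boundary perpendicularly. Thus $\rho$ is non-focusing. By (a), almost every point is regular for a given finite set. A regular point that is not separating gives a coincidence of the third kind. So $\rho$ is separating, which proves (b). \hfill$\square$

\end{document}
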